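# An Elementary Proof of the Best-of-Both-Worlds Guarantee for Heavy-Tailed Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the theorem of Huang, Dai and Huang (2022) that their algorithm `HTINF` has optimal regret in both adversarial and stochastic heavy-tailed bandits. The algorithm and the assumptions are unchanged, and the constants improve. The proof rests on one observation: a loss equal to a fraction $s$ of the skipping threshold moves the probability $x$ of the played arm by at most $s\min\{x,1-x\}$. This removes the need for conjugate functions, Bregman divergences, second-order expansions and loss shifting. It also lets one moment estimate cover skipped and unskipped rounds together. The same lemmas give the guarantees for the variants `OptTINF` and `AdaTINF`.

## 1 Introduction

We consider an agent who pulls one of $K$ arms in each of $T$ rounds and sees only the loss of that arm. Losses may be negative and unbounded. Their $\alpha$-th absolute moments are at most $\sigma^\alpha$, where $1<\alpha\le2$.

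Huang, Dai and Huang (2022), cited below as HDH, showed that a single algorithm can be optimal whether or not the loss distributions change over time. Under a sign condition on the tails of the best arm, `HTINF` always has regret $\mathcal O(\sigma K^{1-1/\alpha}T^{1/\alpha})$. When the other arms have positive gaps, its regret is logarithmic in $T$. Both rates match lower bounds of Bubeck, Cesa-Bianchi and Lugosi (2013).

`HTINF` is Follow-the-Regularized-Leader (FTRL) with Tsallis entropy, except that it skips large losses. Most of the work in its analysis goes into the stability term. HDH reduce this term to a Bregman divergence by duality, shift the losses, and introduce an auxiliary point outside the simplex. They compare that point with the current iterate, expand to second order, and average the resulting quadratic form.

We show that the comparison step suffices by itself, once it is made for the updated leader and its linear dependence on the loss is retained.

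**Table 1.** Tools used in the closest analyses.

| | HDH | Lee and Orabona (2025) | This paper |
|---|---|---|---|
| Losses | heavy-tailed | bounded, non-negative | heavy-tailed |
| Conjugate duality | yes | no | no |
| Bregman divergence | yes | yes | no |
| Second-order remainder | yes | yes | no |
| Point outside the simplex | yes | yes | no |
| Loss shifting | yes | yes | no |
| Separate bound on skipping bias | yes | not applicable | no |

### 1.1 Our Contributions

Our main contribution is a self-contained proof of HDH's Theorem 4.1, stated here as Theorem 4.1 with smaller explicit constants. The whole proof is in Section 5.

We also treat their two algorithms for unknown $\alpha,\sigma$. The bounds for `OptTINF` follow by substituting different parameters. One of them needs an extra term when $\sigma$ is small, as Appendix A shows. `AdaTINF` is handled in Sections 6 and 7. The main proof does not depend on these additions.

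### 1.2 Related Work

**Heavy-tailed losses:** Chen et al. (2024) obtain best-of-both-worlds bounds without knowing $\alpha,\sigma$. Cheng, Zhou and Ji (2024) remove the sign condition at the cost of logarithmic factors, and Zhao, Ito and Li (2025) remove it at the optimal rates by adding a bonus to the loss estimates. These results concern other algorithms. Chen et al. (2026) extend the skipping approach to Markov decision processes, with separate stability, penalty and skipping estimates.

**Best-of-both-worlds:** Our last step is the self-bounding argument of Wei and Luo (2018) and Zimmert and Seldin (2021). The simplest earlier analysis of Tsallis-INF known to us is that of Lee and Orabona (2025), summarized in Table 1. The skipping rule, the sign condition and the way that condition is used are due to HDH.

**Movement of the leader:** Lemma 5.1 is the classical be-the-leader argument (Kalai and Vempala, 2005). Honda, Ito and Tsuchiya (2023) bound stability through the change in the played arm's probability for a perturbed leader. Comparing Lagrange multipliers after a one-coordinate update appears in Cesa-Bianchi et al. (2022) and Nguyen et al. (2025). Stability bounds that take the smaller of one arm's weight and the remaining weight appear in Ito, Tsuchiya and Honda (2024), Nguyen et al. (2025) and Zhang (2026). What we add is the form of Lemma 5.2 and its use in Lemma 5.3, which together replace the stability and skipping analyses.

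## 2 Notations

Let $\triangle$ be the probability simplex in $\mathbb R^K$, with vertices $\mathbf e_1,\dots,\mathbf e_K$. For $p\in[1/2,1)$, put $q=1-p$ and

$$H(x)=\frac1p\Big(\sum_i x_i^p-1\Big),\qquad \Phi_\beta(L)=\min_{x\in\triangle}\big\{\langle L,x\rangle-\beta H(x)\big\}.$$

For $\beta>0$, call the minimizer $X_\beta(L)$ the *leader*. It is unique and has positive coordinates, because $u^p$ is strictly concave with infinite slope at $0$. The Lagrange condition at $x=X_\beta(L)$ says that

$$x_j^{-q}-L_j/\beta\quad\text{does not depend on }j.\tag{1}$$

## 3 Problem Setting

Distributions $\nu_{t,i}$ with means $\mu_{t,i}$ are fixed in advance, for $t\le T$ and $K\ge2$ arms. In round $t$ the agent chooses an arm $i_t$ and observes $\ell_{t,i_t}$. Given the history $\mathcal F_{t-1}$ and $i_t=i$, this loss has law $\nu_{t,i}$. With $i^*$ an arm minimizing $\sum_t\mu_{t,i}$, the regret is

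$$\mathcal R_T=\mathbb E\sum_{t=1}^T(\mu_{t,i_t}-\mu_{t,i^*}).$$

The following assumptions are those of HDH. The first two are in force throughout.

**Assumption 3.1 (Heavy tails).** For some $\alpha\in(1,2]$ and $\sigma>0$, we have $\mathbb E_{\ell\sim\nu_{t,i}}|\ell|^\alpha\le\sigma^\alpha$ for all $t,i$.

**Assumption 3.2 (Truncated non-negativity).** For all $t$ and $M\ge0$, we have $\mathbb E_{\ell\sim\nu_{t,i^*}}\big[\ell\,\mathbf 1[|\ell|>M]\big]\ge0$.

The third is needed only for logarithmic bounds. It covers stochastic environments with a unique best arm.

**Assumption 3.3 (Stochastically constrained, unique best arm).** There are $\Delta_i>0$ such that $\mu_{t,i}-\mu_{t,i^*}\ge\Delta_i$ for all $t$ and $i\ne i^*$.

## 4 Static Algorithm: `HTINF`

All three algorithms of HDH have the following form. In their notation, $\eta_t=1/\beta_t$ and $\Psi=-H-1/p$.

> **Algorithm 1.** The parameters are $p$, a constant $0<\Theta\le1-2^{-q}$, and $0=\beta_0<\beta_1\le\beta_2\le\cdots$. Start from $L_0=0$. In round $t$:
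>
> 1. Draw $i_t\sim x_t=X_{\beta_t}(L_{t-1})$ and observe $\ell_{t,i_t}$.
> 2. Set $r_t=\Theta\beta_tx_{t,i_t}^p$ and $\tilde\ell_t=(\ell_{t,i_t}/x_{t,i_t})\,\mathbf e_{i_t}$.
> 3. If $|\ell_{t,i_t}|\le r_t$, *keep* the round: $\hat\ell_t=\tilde\ell_t$. Otherwise *skip* it: $\hat\ell_t=0$.
> 4. Set $L_t=L_{t-1}+\hat\ell_t$.

### 4.1 Known $\alpha,\sigma$

`HTINF` uses $p=1/\alpha$, $\beta_t=\sigma t^{1/\alpha}$ and

$$\Theta=\Theta_\alpha=\min\Big\{1-2^{-\frac{\alpha-1}{2\alpha-1}},\ \big(2-\tfrac2\alpha\big)^{\frac1{2-\alpha}}\Big\},\qquad\Theta_2=1-2^{-1/3}.$$

This satisfies $\Theta\le1-2^{-q}$, since $\frac{\alpha-1}{2\alpha-1}\le\frac{\alpha-1}\alpha=q$.

**Theorem 4.1 (Main theorem).** *Under Assumptions 3.1 and 3.2, `HTINF` has the following guarantees.*

1. *In every environment,*
$$\mathcal R_T\le24\,\sigma K^{1-1/\alpha}T^{1/\alpha}.$$
2. *If Assumption 3.3 also holds,*
$$\mathcal R_T\le(12\sigma)^{\frac\alpha{\alpha-1}}\sum_{i\ne i^*}\Delta_i^{-\frac1{\alpha-1}}\log_2(T+1).$$

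Both bounds imply the explicit ones in HDH's Theorem A.1 (see Appendix B).

### 4.2 Unknown $\alpha,\sigma$: `OptTINF`

`OptTINF` uses $p=1/2$, $\beta_t=\sqrt t$ and $\Theta=\Theta_2$, whatever the true $\alpha,\sigma$ are. The next theorem is proved in Appendix A.

**Theorem 4.2.** *Under Assumptions 3.1 and 3.2, `OptTINF` satisfies*
$$\mathcal R_T\le20\sigma^\alpha K^{\frac{\alpha-1}2}T^{\frac{3-\alpha}2}+4\sqrt{KT}.$$
*If Assumption 3.3 also holds, then*
$$\mathcal R_T\le\sum_{i\ne i^*}\Big((20\sigma^\alpha)^{\frac2{\alpha-1}}\Delta_i^{-\frac{3-\alpha}{\alpha-1}}+\frac{16}{\Delta_i}\Big)\log_2(T+1).$$

## 5 Regret Analysis of `HTINF`

Let $y_t=X_{\beta_t}(L_t)$. This is the distribution the agent would have used had it known $\hat\ell_t$ in advance. Define the *lag*

$$D_t=\langle x_t-\mathbf e_{i^*},\tilde\ell_t\rangle-\langle y_t-\mathbf e_{i^*},\hat\ell_t\rangle.$$

Both inner products are integrable, as $\mathbb E\|\tilde\ell_t\|_1\le K\sigma$. Since $\mathbb E[\tilde\ell_{t,i}\mid\mathcal F_{t-1}]=\mu_{t,i}$,

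$$\mathcal R_T=\underbrace{\mathbb E\sum_t\langle y_t-\mathbf e_{i^*},\hat\ell_t\rangle}_{\text{leader's regret}}+\underbrace{\mathbb E\sum_tD_t}_{\text{lag}}.\tag{2}$$

The lemmas below hold for any choice of parameters in Algorithm 1.

### 5.1 To Control the Leader's Regret

**Lemma 5.1 (Be the leader).** *On every sample path,*
$$\sum_t\langle y_t-\mathbf e_{i^*},\hat\ell_t\rangle\le\sum_t(\beta_t-\beta_{t-1})H(x_t).$$

*Proof.* Evaluate the objectives on the left below at $y_t$ and $x_t$, respectively:

$$\Phi_{\beta_t}(L_{t-1})\le\Phi_{\beta_t}(L_t)-\langle y_t,\hat\ell_t\rangle,\tag{3}$$

$$\Phi_{\beta_{t-1}}(L_{t-1})\le\Phi_{\beta_t}(L_{t-1})+(\beta_t-\beta_{t-1})H(x_t).$$

Add the two inequalities and sum over $t$. The claim follows from $\Phi_0(0)=0$ and $\Phi_{\beta_T}(L_T)\le\langle L_T,\mathbf e_{i^*}\rangle$. ∎

### 5.2 To Control the Lag

**Lemma 5.2 (Movement of the leader).** *Let $x=X_\beta(L)$ and $y=X_\beta\big(L+(\ell/x_i)\mathbf e_i\big)$. Suppose $|\ell|=s\,\Theta\beta x_i^p$, with $0\le s\le1$ and $0<\Theta\le1-2^{-q}$. Then*
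$$|y_i-x_i|\le s\min\{x_i,1-x_i\}.$$

*Proof.* Put $d_j=y_j^{-q}-x_j^{-q}$. By (1), any two of the $d_j$ differ by at most $|\ell|/(\beta x_i)=s\Theta x_i^{-q}$. They are neither all positive nor all negative, since $x$ and $y$ both sum to $1$. Hence $|d_j|\le s\Theta x_i^{-q}$ for every $j$.

We have $y_j/x_j=f(d_jx_j^q)$, where $f(v)=(1+v)^{-1/q}$. This function is convex and decreasing, with $f(0)=1$ and $f(-\Theta)\le2$. Convexity gives

$$f(-s\Theta)\le1+s,\qquad f(s\Theta)\ge2-f(-s\Theta)\ge1-s.$$

Whenever $x_j\le x_i$ we have $|d_jx_j^q|\le s\Theta$, and therefore

$$|y_j-x_j|\le s\,x_j.$$

If $x_i\le1/2$, take $j=i$. Otherwise every $j\ne i$ has $x_j\le x_i$, so

$$|y_i-x_i|\le\sum_{j\ne i}|y_j-x_j|\le s(1-x_i).\qquad∎$$

**Lemma 5.3 (One round).** *With $a=p(\alpha-1)$,*
$$\mathbb E[D_t\mid\mathcal F_{t-1}]\le2\sigma^\alpha(\Theta\beta_t)^{1-\alpha}\sum_{i\ne i^*}x_{t,i}^{1-a}.$$

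*Proof.* Condition on $\mathcal F_{t-1}$ and $i_t=i$, which fixes the threshold. Drop the index $t$ and write $\ell$ for the observed loss. By definition,

$$x_iD=\begin{cases}(x_i-y_i)\,\ell&\text{if }|\ell|\le r,\\ x_i\,\ell&\text{if }|\ell|>r\text{ and }i\ne i^*,\\ -(1-x_i)\,\ell&\text{if }|\ell|>r\text{ and }i=i^*.\end{cases}\tag{4}$$

By Assumption 3.2, the third case contributes at most $0$ to the mean.

Put $m_i=x_i$ for $i\ne i^*$, and $m_{i^*}=\min\{x_{i^*},1-x_{i^*}\}$. Using Lemma 5.2 in the first case, the first two cases are both at most

$$m_i|\ell|\min\{1,|\ell|/r\}\le m_i|\ell|^\alpha r^{1-\alpha}\le(\Theta\beta)^{1-\alpha}m_i^{1-a}|\ell|^\alpha.$$

Here we used $\min\{1,u\}\le u^{\alpha-1}$ and $r\ge\Theta\beta m_i^p$. Arm $i$ is drawn with probability $x_i$, so

$$\mathbb E[D\mid\mathcal F_{t-1}]\le\sigma^\alpha(\Theta\beta)^{1-\alpha}\sum_im_i^{1-a}.$$

Finally, $m_{i^*}^{1-a}\le\big(\sum_{i\ne i^*}x_i\big)^{1-a}\le\sum_{i\ne i^*}x_i^{1-a}$. ∎

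### 5.3 Combining Both Parts

Both parts of (2) will be bounded by multiples of

$$Q_a=\mathbb E\sum_t\sum_{i\ne i^*}t^{-a}x_{t,i}^{1-a}.$$

**Lemma 5.4 (Self-bounding).** *Let $0<a\le1/2$. Then $Q_a\le2K^aT^{1-a}$. Under Assumption 3.3, a bound $\mathcal R_T\le CQ_a$ implies*
$$\mathcal R_T\le C^{1/a}\sum_{i\ne i^*}\Delta_i^{1-1/a}\log_2(T+1).$$

*Proof.* The first claim follows from $\sum_ix_{t,i}^{1-a}\le K^a$ and $\sum_tt^{-a}\le2T^{1-a}$. For the second, Hölder's inequality gives

$$Q_a\le\Big(\mathbb E\sum_t\sum_{i\ne i^*}\Delta_ix_{t,i}\Big)^{1-a}\Big(\sum_t\frac1t\sum_{i\ne i^*}\Delta_i^{1-1/a}\Big)^a.$$

The first bracket is at most $\mathcal R_T$, which is positive and finite. Divide $\mathcal R_T\le CQ_a$ by $\mathcal R_T^{1-a}$, raise to the power $1/a$, and use $1/t\le\log_2(1+1/t)$. ∎

*Proof of Theorem 4.1.* We first check that $\Theta_\alpha^{-\epsilon}\le5$, where $\epsilon=\alpha-1\in(0,1]$.

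- The first entry in the minimum defining $\Theta_\alpha$ is at least $1-2^{-\epsilon/3}\ge\epsilon(1-2^{-1/3})\ge\epsilon/5$, by concavity. The function $(5/\epsilon)^\epsilon$ increases to $5$ on $(0,1]$.
- For $\epsilon<1$, the second entry raised to the power $-\epsilon$ equals $\big(1+\frac{1-\epsilon}{2\epsilon}\big)^{\epsilon/(1-\epsilon)}\le\sqrt e$.

For `HTINF` we have $a=q$ and $\sigma^\alpha\beta_t^{1-\alpha}=\sigma t^{-q}$. Lemma 5.3 therefore bounds the lag by $10\sigma Q_q$.

Next, $\beta_t-\beta_{t-1}\le\sigma t^{-q}$, because $(t-1)^p\ge(t-1)t^{-q}$. Also $H(x)\le2\sum_{i\ne i^*}x_i^p$. Lemma 5.1 therefore bounds the leader's regret by $2\sigma Q_q$.

By (2),
$$\mathcal R_T\le12\sigma\,Q_q.$$
Lemma 5.4 with $a=q=1-1/\alpha$ gives both statements. ∎

## 6 Adaptive Algorithm: `AdaTINF`

`AdaTINF` is Algorithm 1 with $p=1/2$, $\Theta=\Theta_2$ and $\beta_t=\lambda_t\sqrt t$. Here $\lambda_t$ is the value of a multiplier $\lambda$ at the start of round $t$.

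Let $B=\sqrt{K(T+1)}$. Start with $\lambda=1$ and a counter $S=0$. After round $t$, add to $S$ the cost

$$c_t=\begin{cases}2\ell_{t,i_t}^2/(\beta_t\sqrt{x_{t,i_t}})&\text{if the round is kept},\\ \ell_{t,i_t}&\text{if it is skipped}.\end{cases}$$

If now $S>\lambda B$, perform a *reset*:

$$\lambda\leftarrow\max\{2\lambda,\ 2^{\lceil\log_2(c_t/B)\rceil+1}\},\qquad S\leftarrow c_t.$$

Just after a reset, $S\le\lambda B/2$. Thus every round ends with $S\le\lambda B$, and only a positive cost can cause a reset.

**Theorem 6.1.** *Under Assumptions 3.1 and 3.2, `AdaTINF` satisfies*
$$\mathcal R_T\le40\,\sigma K^{1-1/\alpha}(T+1)^{1/\alpha}+4\sqrt{K(T+1)}.$$

## 7 Analysis of `AdaTINF`

As in HDH, we bound the regret by the final multiplier $\Lambda$ and then estimate its $\alpha$-th moment.

**The lag is at most the cost.** Costs can be negative, so we need this comparison without losing a constant factor. Split each update into seven equal steps, and redefine

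$$y_t=\frac17\sum_{k=1}^7X_{\beta_t}\Big(L_{t-1}+\frac k7\hat\ell_t\Big).$$

Applying (3) to each step and summing shows that (3) holds for this $y_t$. So Lemma 5.1 still holds, as do the identities (2) and (4).

On a kept round, apply Lemma 5.2 with $\Theta=2/7$, which lies between $\Theta_2$ and $1-2^{-1/2}$. In the notation of (4), the $k$-th leader differs from $x$ in coordinate $i$ by at most $x_i\cdot k|\ell|/(2\beta\sqrt{x_i})$. The mean of $k$ is $4$, so $D_t\le c_t$.

On a skipped round, $D_t=c_t-\mathbf 1[i=i^*]\,\ell/x_i$. Since $\beta_t$ is $\mathcal F_{t-1}$-measurable, Assumption 3.2 gives $\mathbb ED_t\le\mathbb Ec_t$.

**The regret is at most $4B\,\mathbb E\Lambda$.** Charge each $c_t$ to the value of $\lambda$ at the end of round $t$. The total charged to a value $\lambda$ is an end-of-round value of the counter, so it is at most $\lambda B$. The values of $\lambda$ are distinct powers of two, so $\sum_tc_t\le2\Lambda B$. The right side of Lemma 5.1 is at most $2\sqrt K\beta_T\le2\Lambda B$. The claim follows from (2).

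**Bounding $\Lambda$.** Put $a=(\alpha-1)/2$, $w_t=|\ell_{t,i_t}|^\alpha(tx_{t,i_t})^{-a}$ and $W=\sum_tw_t$. Then

$$\mathbb EW\le\sigma^\alpha\,\mathbb E\sum_{t,i}t^{-a}x_{t,i}^{1-a}\le2\sigma^\alpha K^aT^{1-a}.$$

Since $1/5\le\Theta_2\le1/2$,

$$|c_t|\le|\ell_{t,i_t}|\min\{1,|\ell_{t,i_t}|/r_t\}\le(5/\lambda_t)^{\alpha-1}w_t.$$

Suppose $\Lambda>1$, and let the last reset occur in round $\tau$. There are two cases.

- If $\Lambda=2\lambda_\tau$, note that the counter rose by more than $\lambda_\tau B/2$ during the rounds with $\lambda_t=\lambda_\tau$. Hence $\lambda_\tau B/2\le(5/\lambda_\tau)^{\alpha-1}W$.
- Otherwise $\Lambda B\le4c_\tau\le4|\ell_{\tau,i_\tau}|$, and $|\ell_{\tau,i_\tau}|^\alpha\le B^{\alpha-1}W$.

In both cases, $(\Lambda B)^\alpha\le4(10B)^{\alpha-1}W$. The right side has mean at most $(10\sigma)^\alpha K^{\alpha-1}(T+1)$. Jensen's inequality, together with the case $\Lambda=1$, gives

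$$B\,\mathbb E\Lambda\le B+10\sigma K^{1-1/\alpha}(T+1)^{1/\alpha}.$$

This proves Theorem 6.1. ∎

## 8 Conclusion

The skipping threshold of `HTINF` is the scale up to which the leader's movement is at most linear in the observed loss. Kept and skipped rounds therefore obey one bound, proportional to $|\ell|\min\{1,|\ell|/r\}$, apart from the best arm's skipped losses, which the sign condition handles. The factor $1-x_{i^*}$ needed for logarithmic regret comes from the fact that probabilities sum to one. We have not addressed whether this argument extends to several optimal arms.

## Appendix A: Analysis of `OptTINF`

*Proof of Theorem 4.2.* Apply Lemmas 5.1 and 5.3 with $p=1/2$, $\beta_t=\sqrt t$ and $\Theta_2\ge1/5$. By (2),

$$\mathcal R_T\le2Q_{1/2}+10\sigma^\alpha Q_{(\alpha-1)/2}.$$

The first part of Lemma 5.4 gives the first bound. At least one of $\mathcal R_T\le4Q_{1/2}$ and $\mathcal R_T\le20\sigma^\alpha Q_{(\alpha-1)/2}$ holds, so the second part gives the second bound. ∎

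**Remark.** HDH's Theorem 4.2 omits the term $\sum_i\Delta_i^{-1}\log T$. For $\sigma\ge1$ the other term absorbs it, because $\Delta_i\le2\sigma$, and we recover their statement.

For small $\sigma$ the term cannot be dropped. Take two arms with constant losses $0$ and $\sigma$. Then $L_{t-1,1}=0$, $x_{t,1}\ge1/2$ and $\mathbb EL_{t-1,2}\le\sigma t$. By (1), $\mathbb E[x_{t,2}^{-1/2}]\le\sqrt2+\sigma\sqrt t$. Jensen's inequality gives

$$\mathcal R_T\ge\sigma\sum_{t\le T}(\sqrt2+\sigma\sqrt t)^{-2}\sim\sigma^{-1}\ln T\qquad(T\to\infty),$$

whereas the other term is of order $\sigma^3\log T$.

## Appendix B: Comparison of Constants

The adversarial bound in HDH's Theorem A.1 is $30\sigma K^{1-1/\alpha}(T+1)^{1/\alpha}$, which exceeds ours.

For the gap-dependent bound, put $n=1/(\alpha-1)\ge1$. Their coefficient of $\sigma^{n+1}\sum_{i\ne i^*}\Delta_i^{-n}\ln(T+1)$ simplifies to $(60/\alpha^2)^{n+1}/n$. Ours is $12^{n+1}/\ln2$. Since $\alpha^{n+1}=(1+1/n)^{n+1}\le4$ and $5^{n-1}\ge n$,

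$$\frac{(60/\alpha^2)^{n+1}}n\ \ge\ \frac{60^{n+1}}{16n}\ \ge\ \frac{25}{16}\,12^{n+1}\ >\ \frac{12^{n+1}}{\ln2}.$$
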